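# A uniform robustness bound and a sharp threshold for Constrained Markov Decision Processes with many states

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study discounted Markov Decision Processes with finitely or countably many states, $m$ actions, bounded costs and $K$ constraints. A constraint level is robust if all nearby levels can be met exactly and optimally by adjusting $K$ probabilities in one policy. We bound the volume of the levels with a small radius of robustness. The bound depends on the size of a chosen finite set of states and on the discounted probabilities of the exits from it, but not on the rest of the model. It follows that almost every feasible level is robust if the discount factor is below $1/m$, or if the number of reachable states grows subexponentially in time. The threshold $1/m$ is sharp, and for tree models with one constraint our condition on the dynamics is also necessary. After an independent, absolutely continuous perturbation of the cost, almost every feasible level is robust with probability one, whatever the dynamics.

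**Index Terms**

Constrained MDP, Countable State Space, Robustness, Randomized Policies, Convex Analysis.

## I. Introduction

A transmitter that minimizes delay under a power budget must be retuned whenever the budget changes. One would like to do this by adjusting a few numbers, without solving the control problem again. Zadorojniy and Shwartz [1] found a mechanism for this in finite constrained Markov Decision Processes (MDPs). If the probabilities of an optimal policy are changed and no new action is introduced, then the resulting policy is optimal for the constraint levels that it attains.

This leaves open how large a change can be absorbed. As a buffer grows, the range served by one set of actions might shrink to a point. With an infinite buffer there might be no room for adjustment at any level.

Existing theory does not settle this question. In finite models the optimal cost is piecewise linear in the levels. The pieces are studied by Li, Ju and Shroff [2] and by Luo and Pappas [3], and their number can be superpolynomial in the number of states [4]. In countable models, Feinberg and Shwartz [5] proved that at most $K$ randomizations are needed for $K$ constraints. For robustness we need the opposite: that $K$ independent randomizations are available. Finite approximations [6] do not give this, since a limit of piecewise linear functions can be strictly convex. In atomless models, deterministic policies already suffice [7].

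We call a level *robust with radius* $\delta$ if every level within distance $\delta$ is attained optimally by adjusting the same $K$ probabilities. Scale the costs to $[0,1]$ and let $\beta$ be the discount factor. For a finite set $S$ of states, let $\varepsilon(S)$ be the sum, over $y\notin S$, of the largest discounted probability of first leaving $S$ at $y$. Our main result, Theorem 6, gives

$$\operatorname{vol}\{\text{feasible levels with radius less than }\delta\}\le K(K+1)\,\varepsilon(S)+2K\,3^{m|S|}\,\delta .$$

For a queue that starts empty and grows by at most one per step, this is $O(\delta^\alpha)$ for some $\alpha>0$, uniformly in the buffer size and the costs. For countable models we obtain the following.

- If $\inf_S\varepsilon(S)=0$, then almost every feasible level is robust, for all bounded costs. This holds if $\beta m<1$. It holds for every $\beta$ in lattice models under a moment condition, and in finite models with time-varying data (Corollary 8).
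- For tree models with one constraint the condition is necessary. If it fails, there are costs for which no level is robust. This can happen whenever $\beta m\ge1$ (Theorem 10).
- In every model, adding bounded i.i.d. noise with a density to the cost makes almost every feasible level robust, with probability one. At almost every level the optimum then uses exactly $K$ randomizations (Theorem 11).

Section II sets up the problem and Section III collects the tools. Section IV proves these results and treats inequality constraints. It also treats the average cost, over stationary policies and under a uniform drift condition. Section V concludes.

*Notation:* $\|\cdot\|$ is the maximum norm, $\|\cdot\|_1$ is the sum norm, and $\lambda^+$ is the coordinatewise positive part of $\lambda$. Lebesgue measure is denoted by vol, and the subdifferential of a convex function $g$ by $\partial g$. Sums and differences of sets are taken elementwise.

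## II. The Constrained Problem

### A. The Model

The state space $X$ is finite or countable, and the action space $U$ has $m\ge2$ elements. Action $u$ leads from $x$ to $y$ with probability $P_{xy}(u)$. An initial distribution $\sigma$ and a discount factor $0<\beta<1$ are fixed. The immediate costs $c(x,u)$ and $d(x,u)=(d_1,\dots,d_K)(x,u)$, $K\ge1$, are bounded. After an affine change of units, each takes values in $[0,1]$. For a policy $\pi$ put

$$C(\pi)=(1-\beta)E^\pi\sum_{t\ge0}\beta^tc(X_t,U_t),\qquad D(\pi)=(1-\beta)E^\pi\sum_{t\ge0}\beta^td(X_t,U_t).$$

We write $C^x(\pi)$ and $D^x(\pi)$ when the process starts at $x$. Policies are stationary unless stated otherwise, which is no loss by Theorem 3. As in [1], the distance between policies is $|\pi-\pi'|=\sum_{x,u}|\pi(u|x)-\pi'(u|x)|$.

### B. The Constrained Problem and its robustness

For a level $V\in\mathbb R^K$ the problem is

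$$\mathrm{COP}(V):\qquad\text{minimize } C(\pi)\quad\text{subject to } D(\pi)=V .$$

Let $F\subset[0,1]^K$ be the set of feasible levels and let $J(V)$ be the optimal cost.

A *pattern* $G$ assigns a nonempty set $G(x)\subset U$ to each state. It *randomizes* at $x$ if $|G(x)|>1$, and its number of randomizations is $r(G)=\sum_x(|G(x)|-1)$. Let $\Pi(G)$ be the set of policies that use only actions in $G$, and let $Z(G)=\{D(\pi):\pi\in\Pi(G)\}$.

*Definition 1:* The set $Z(G)$ is a *cell* if $r(G)=K$, $Z(G)$ has nonempty interior, and every $\pi\in\Pi(G)$ is optimal for $\mathrm{COP}(D(\pi))$. The *radius* $\operatorname{rad}(V)$ is the supremum of those $\delta$ for which $V+[-\delta,\delta]^K$ lies in some cell, and is $0$ if there are none. The level $V$ is *robust* if $\operatorname{rad}(V)>0$.

*Remark 2:* By Lemma 4 below, near a robust level $J$ is affine and an optimal policy can be chosen as a Lipschitz function of the level. So Definition 1 implies robustness in the sense of [1]. If $F$ has empty interior, some constraints are affine functions of the others. They should be removed before our volume estimates are applied.

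## III. Constrained Optimization and Convexity

The material in this section is essentially known; see [5], [8], [9]. We prove the two lemmas in the form that we need.

### A. Occupation measures

The occupation measure of $\pi$ is $f(\pi;x,u)=(1-\beta)\sum_t\beta^tP^\pi(X_t=x,U_t=u)$. Both $C$ and $D$ are linear in it. It solves

$$\sum_u\rho(y,u)=(1-\beta)\sigma(y)+\beta\sum_{x,u}\rho(x,u)P_{xy}(u),\qquad y\in X. \tag{1}$$

*Theorem 3 ([5], [8]):* Every history-dependent policy has the occupation measure of a stationary policy. For every pattern $G$, the set $\{(D(\pi),C(\pi)):\pi\in\Pi(G)\}$ is convex and compact.

*Lemma 4:* Let $r(G)<\infty$.

(a) Each $V\in Z(G)$ lies in $Z(G')$ for some $G'\subset G$ with $r(G')\le K$.

(b) Suppose that $r(G)\le K$ and that $Z(G)$ has nonempty interior. Then $r(G)=K$, and the occupation measure of $\pi\in\Pi(G)$ is an affine function $\rho_V$ of $V=D(\pi)$. For interior $V$ there is exactly one $\pi_V\in\Pi(G)$ with $D(\pi_V)=V$. At the randomizing states its probabilities are ratios of positive affine functions of $V$. If $V+[-\delta,\delta]^K\subset Z(G)$ and $\|V'-V\|\le\delta/2$, then

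$$|\pi_{V'}-\pi_V|\le 4K\|V'-V\|/\delta .$$

*Proof:* Let $A(G)$ be the affine space of summable, possibly signed, solutions of (1) that vanish outside $G$. Fix a deterministic $\varphi\in\Pi(G)$ with transition matrix $P_\varphi$. The operator $I-\beta P_\varphi$ is invertible on summable row vectors. Hence the values of $\rho$ at the $r(G)$ pairs of $G$ not used by $\varphi$ are free coordinates on $A(G)$.

Call $(x,u)$ a randomizing pair if $u\in G(x)$ and $|G(x)|>1$. Suppose $\rho\in A(G)$ is nonnegative at all such pairs. Then $\rho(x,u)=\nu(x)\pi(u|x)$ for some $\pi\in\Pi(G)$, where $\nu(x)=\sum_u\rho(x,u)$. Equation (1) becomes $\nu=(1-\beta)\sigma+\beta\nu P_\pi$, which has a unique summable solution. Thus $\rho=f(\pi)$.

(a) Take a minimal $G'\subset G$ with $V\in Z(G')$, and an occupation measure $\rho\in A(G')$ that attains $V$. If $r(G')>K$, there is a line through $\rho$ in $A(G')$ on which $D$ is constant. Follow it, in a direction in which some coordinate decreases, until the value at a randomizing pair first vanishes. We obtain an occupation measure that attains $V$ without that pair. This contradicts minimality.

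(b) The affine map $D:A(G)\to\mathbb R^K$ is onto, and $\dim A(G)\le K$. So it is a bijection and $r(G)=K$. Each randomizing pair is a free coordinate for a suitable $\varphi$. Hence $\rho_V(x,u)$ is a nonconstant affine function of $V$. It is nonnegative on $Z(G)$, and therefore positive in the interior. This determines $\pi_V(u|x)=\rho_V(x,u)/\sum_{u'}\rho_V(x,u')$.

Put $\theta=\|V'-V\|/\delta\le1/2$. An affine function $a$ that is nonnegative on the cube satisfies $|a(V')-a(V)|\le\theta a(V)$. Each ratio therefore has relative change at most $2\theta/(1-\theta)\le4\theta$. There are at most $K$ randomizing states, and the bound follows. ■

### B. Lagrange multipliers

For $\lambda\in\mathbb R^K$ define the convex functions

$$v_x(\lambda)=\max_\pi\,[\lambda\cdot D^x(\pi)-C^x(\pi)],\qquad h(\lambda)=\sum_x\sigma(x)v_x(\lambda).$$

By discounted dynamic programming [10], $v(\lambda)$ is the unique bounded solution of $v_x=\max_uq_{xu}$, where

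$$q_{xu}(\lambda)=(1-\beta)[\lambda\cdot d(x,u)-c(x,u)]+\beta\sum_yP_{xy}(u)v_y(\lambda). \tag{2}$$

Let $G_\lambda(x)$ be the set of maximizing actions. Every policy in $\Pi(G_\lambda)$ attains $v_x(\lambda)$ for all $x$. The first assertion below is the mechanism of [1, Theorem 8].

*Lemma 5:* Every $\pi\in\Pi(G_\lambda)$ is optimal for $\mathrm{COP}(D(\pi))$ and satisfies $D^x(\pi)\in\partial v_x(\lambda)$ for all $x$. Moreover, $Z(G_\lambda)=\partial h(\lambda)$. Every optimal policy for a level in this set has the occupation measure of a member of $\Pi(G_\lambda)$. For distinct $\lambda$ the sets $Z(G_\lambda)$ have disjoint interiors.

*Proof:* The first sentence holds because $\pi$ maximizes $\lambda\cdot D-C$ from every initial state. By Theorem 3, the function $J$, extended by $+\infty$ outside $F$, is convex and lower semicontinuous. Its conjugate is $h$. So $V\in\partial h(\lambda)$ if and only if $\lambda\cdot V-J(V)=h(\lambda)$. From (1) and (2), every policy satisfies

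$$h(\lambda)-[\lambda\cdot D(\pi)-C(\pi)]=\frac1{1-\beta}\sum_{x,u}f(\pi;x,u)\,[v_x(\lambda)-q_{xu}(\lambda)].$$

An optimal policy for $V\in\partial h(\lambda)$ therefore uses only actions in $G_\lambda$ at the states that it visits. It can be changed freely at the other states. Finally, $J$ has gradient $\lambda$ on the interior of $Z(G_\lambda)$, which gives the last assertion. ■

### C. Three facts on convex sets

Let $T,Z\subset\mathbb R^K$ be nonempty, compact and convex.

(F1) If $t$ is the centroid of $T$ in its affine hull, then $-(T-t)\subset K(T-t)$ [11]. Hence $T-T\subset(K+1)(T-t)$.

(F2) If $z+T\subset Z+T$, then $z\in Z$. This follows by comparing support functions.

(F3) Let $A\subset[0,1]^K$ be convex and let $Q$ be a closed axis-parallel cube of side $a$. Then $\operatorname{vol}\{z:z+Q\subset A\}\ge\operatorname{vol}A-Ka$. Indeed, we may take $Q=[0,a]^K$ and shrink $A$ in one coordinate direction at a time. Each step shortens every chord in that direction by at most $a$.

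## IV. Robustness Analysis

Let $S\subset X$ be finite and let $\tau=\inf\{t\ge0:X_t\notin S\}$. For $y\notin S$ put $\mu_\pi(y)=E^\pi[\beta^\tau;\ \tau<\infty,\ X_\tau=y]$, and define

$$\varepsilon(S)=\sum_{y\notin S}\sup_\pi\mu_\pi(y),\qquad \varepsilon_*=\inf_{S\text{ finite}}\varepsilon(S). \tag{3}$$

These quantities do not involve the costs. Maximizing $\mu_\pi(y)$ over $\Pi(G)$ is a discounted problem on the finite set $S$, so a deterministic policy attains the maximum. In particular $\varepsilon(S)\le m^{|S|}$.

We shall also need a smaller quantity. For $0<R<\infty$, define $\varepsilon_R(S)$ as in (3), with the supremum restricted to policies that lie in $\Pi(G_\lambda)$ for some $\|\lambda\|_1\le R$. Set $\varepsilon_\infty=\varepsilon$ and $1/\infty=0$.

*Theorem 6:* Let $S$ be finite and $0<R\le\infty$. There are at most $3^{m|S|}$ cells that cover $F$ except for a set of volume at most $K(K+1)\varepsilon_R(S)+2K/R$. The pattern of each of these cells randomizes only in $S$ and is contained in some $G_\lambda$. Consequently, for every $\delta>0$,

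$$\operatorname{vol}\{V\in F:\operatorname{rad}(V)<\delta\}\le K(K+1)\varepsilon_R(S)+\frac{2K}R+2K\,3^{m|S|}\delta. \tag{4}$$

*Remark 7:* Only finitely many patterns are possible on $S$, but each may occur at infinitely many multipliers. The proof subtracts from $h$ a multiple of a convex function that dominates the contribution of all the exits. Where the difference has a supporting plane, the pattern on $S$ turns out to determine $\partial h$. The use of such contact points is borrowed from the Alexandrov–Bakelman–Pucci method for elliptic equations [12].

*Proof:* Write $\varepsilon=\varepsilon_R(S)=\sum_{y\notin S}\mu(y)$, where $\mu(y)$ is the supremum in the definition. Put $M=K+1$ and

$$\psi(\lambda)=\sum_{y\notin S}\mu(y)v_y(\lambda).$$

This is a finite convex function, and $\psi(\lambda)-\psi(0)\le\varepsilon\|\lambda^+\|_1$. Let

$$F^-=\{z:\ z+[-1/R,\ M\varepsilon+1/R]^K\subset\operatorname{int}F\}.$$

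By (F3),

$$\operatorname{vol}F^-\ge\operatorname{vol}F-KM\varepsilon-2K/R. \tag{5}$$

*Step 1: contact points.* Fix $z\in F^-$ and choose $a>1/R$ with $z+[-a,M\varepsilon+a]^K\subset F$. Since $0\le C\le1$, we have $h(0)\le0$ and

$$h(\lambda)\ge\lambda\cdot z+M\varepsilon\|\lambda^+\|_1+a\|\lambda\|_1-1 .$$

Thus $H(\lambda)=h(\lambda)-M\psi(\lambda)-\lambda\cdot z$ satisfies $H(\lambda)-H(0)\ge a\|\lambda\|_1-1$. So $H$ has a minimizer, and each minimizer has $\|\lambda\|_1\le1/a<R$. Call such a $\lambda$ a *contact point* for $z$.

For a convex $g$, a subgradient $s\in\partial g(\lambda)$ and a second point $\lambda'$, write

$$B_g(s)=g(\lambda')-g(\lambda)-(\lambda'-\lambda)\cdot s\ \ge0 .$$

Note that $B_g(s)=0$ implies $s\in\partial g(\lambda')$. Let $\lambda$ be a contact point for $z$ and let $t\in\partial\psi(\lambda)$. The inequality $H(\lambda')\ge H(\lambda)$ reads

$$h(\lambda')-h(\lambda)-(\lambda'-\lambda)\cdot(z+Mt)\ge MB_\psi(t)\ge0 .$$

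It holds for every $\lambda'$. Therefore

$$z+M\partial\psi(\lambda)\subset\partial h(\lambda),\qquad B_h(z+Mt)\ge MB_\psi(t). \tag{6}$$

*Step 2: contact points of the same type.* The *type* of $\lambda$ is the restriction of $G_\lambda$ to $S$. Let $\lambda,\lambda'$ be contact points of the same type, possibly for different $z$. We claim that

$$\partial h(\lambda)=\partial h(\lambda'),\qquad\partial\psi(\lambda)=\partial\psi(\lambda'). \tag{7}$$

Take $\pi\in\Pi(G_\lambda)$. Before time $\tau$ it uses only actions in $G_{\lambda'}$. Iterating (2) at $\lambda'$ up to time $\tau$ gives

$$h(\lambda')-[\lambda'\cdot D(\pi)-C(\pi)]=\sum_{y\notin S}\mu_\pi(y)\bigl(v_y(\lambda')-[\lambda'\cdot D^y(\pi)-C^y(\pi)]\bigr).$$

Since $\pi$ is optimal at $\lambda$ from every state, the left side is $B_h(D(\pi))$ and the terms in parentheses are $B_{v_y}(D^y(\pi))\ge0$. Put $t(\pi)=\sum_y\mu(y)D^y(\pi)$, which lies in $\partial\psi(\lambda)$. As $\mu_\pi\le\mu$, we obtain

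$$B_h(D(\pi))\le B_\psi(t(\pi)). \tag{8}$$

Let $b_h$ and $b_\psi$ be the maxima of $B_h$ on $\partial h(\lambda)$ and of $B_\psi$ on $\partial\psi(\lambda)$. Both are finite and nonnegative. By Lemma 5, $D(\pi)$ ranges over all of $\partial h(\lambda)$, so (8) gives $b_h\le b_\psi$. On the other hand, (6) gives $b_h\ge Mb_\psi$. Since $M>1$, both are zero. Hence the subdifferentials at $\lambda$ are contained in those at $\lambda'$, and (7) follows by symmetry.

For each type that occurs at a contact point, choose one contact point $\lambda_i$ of that type. Let $T_i=\partial\psi(\lambda_i)$ and let $t_i$ be its centroid. By (6) and (7), for every $z\in F^-$ there is an $i$ with

$$z+MT_i\subset Z(G_{\lambda_i}). \tag{9}$$

*Step 3: removing the randomizations outside $S$.* Let $G_i$ agree with $G_{\lambda_i}$ on $S$ and retain a single action of $G_{\lambda_i}$ at every other state. Given $\pi\in\Pi(G_{\lambda_i})$, let $\pi'\in\Pi(G_i)$ agree with it on $S$. Then

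$$\begin{aligned}D(\pi)-D(\pi')&=\sum_y\mu_\pi(y)[D^y(\pi)-D^y(\pi')]\\&=\sum_y\bigl[\mu_\pi(y)D^y(\pi)+(\mu(y)-\mu_\pi(y))D^y(\pi')\bigr]-t(\pi').\end{aligned}$$

The last sum and $t(\pi')$ both lie in $T_i$. So by (F1),

$$Z(G_{\lambda_i})\subset Z(G_i)+T_i-T_i\subset Z(G_i)+M(T_i-t_i).$$

Write the left side of (9) as $z+Mt_i+M(T_i-t_i)$ and apply (F2). This gives $z+Mt_i\in Z(G_i)$. We conclude that

$$F^-\subset\bigcup_i\,\bigl(Z(G_i)-Mt_i\bigr).$$

*Step 4: counting.* The $\lambda_i$ are distinct, so by Lemma 5 the convex sets $Z(G_i)$ have disjoint interiors. Hence

$$\operatorname{vol}\bigcup_iZ(G_i)=\sum_i\operatorname{vol}Z(G_i)\ge\operatorname{vol}F^- .$$

By Lemma 4(a), $Z(G_i)$ is the union of the finitely many sets $Z(G')$ with $G'\subset G_i$ and $r(G')\le K$. Those with empty interior have zero volume. The others are cells, by Lemmas 4(b) and 5.

The pair $(i,G')$ is determined by recording, for each $(x,u)\in S\times U$, whether $u$ lies in $G'(x)$, in $G_i(x)\setminus G'(x)$, or in neither. So there are at most $3^{m|S|}$ cells, and (5) gives the first assertion. By (F3), the points of a cell with radius less than $\delta$ have volume at most $2K\delta$. This proves (4). ■

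There is also a relative form of the bound. Suppose $F$ contains an axis-parallel cube of side $\ell>M\varepsilon(S)$, and take $R=\infty$. By convexity, $F^-$ contains a translate of $(1-M\varepsilon(S)/\ell)\operatorname{int}F$. The cells then miss at most a fraction $K(K+1)\varepsilon(S)/\ell$ of $F$.

For countable models, Theorem 6 leads to the condition

$$\inf_{S\text{ finite}}\varepsilon_R(S)=0\quad\text{for every finite }R. \tag{E}$$

*Corollary 8:* Under (E), almost every feasible level is robust. Condition (E) holds for all bounded costs if $\varepsilon_*=0$, and this is so in each of the following cases.

(i) $\beta m<1$.

(ii) The number of states reachable at time $t$ is $O(\gamma^t)$, where $\beta\gamma<1$. For every $\beta$, this includes finite models with time-varying data, with time added to the state.

(iii) $X\subset\mathbb Z^n$, $\sigma$ has a finite moment of order $n+1$, and the moments of order $n+1$ of the jumps are bounded uniformly in $(x,u)$.

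*Proof:* In (4), let $\delta\to0$, take the infimum over $S$, and let $R\to\infty$. This proves the first assertion. For the rest, put $N_t=\sum_y\sup_\pi P^\pi(X_t=y)$, a quantity known in reinforcement learning as coverability [13]. Since

$$\varepsilon(S)\le\sum_{y\notin S}\sum_t\beta^t\sup_\pi P^\pi(X_t=y), \tag{10}$$

we have $\varepsilon_*=0$ whenever $\sum_t\beta^tN_t<\infty$.

In case (i), $P^\pi(X_t=y)$ is at most $m^t$ times its value under uniformly random actions, so $N_t\le m^t$. In case (ii), $N_t=O(\gamma^t)$. In case (iii), the inequalities of Minkowski and Markov bound $P^\pi(X_t=y)$ by a constant times $(1+t)^{n+1}(1+\|y\|)^{-n-1}$, so $N_t=O((1+t)^{n+1})$. ■

*Example 9:* Consider a queue that starts empty and grows by at most one per step. Let $S$ consist of the queue lengths below $L$, so that $\varepsilon(S)\le\beta^L$. For $0<\delta<1$ choose $L=\lceil\log(1/\delta)/\log(3^m/\beta)\rceil$. Then (4) gives

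$$\operatorname{vol}\{V\in F:\operatorname{rad}(V)<\delta\}\le K(K+1+2\cdot3^m)\,\delta^\alpha,\qquad\alpha=\frac{\log(1/\beta)}{\log(3^m/\beta)} .$$

For a network of $n$ such queues, the corresponding box has $|S|\le L^n$ and $\varepsilon(S)\le(L+1)^n\beta^L$. In both cases the volume tends to zero with $\delta$, uniformly in the buffer sizes, the transition probabilities and the normalized costs.

### A. A converse

In a *tree model* the process starts at a root $o$, and every state is reached by exactly one history $(x_0,u_0,\dots,x_t)$ whose transitions have positive probability. Any MDP with a fixed initial state becomes a tree model when the history is taken as the state.

*Theorem 10:* Consider a tree model with $K=1$. Almost every feasible level is robust for all bounded costs if and only if $\varepsilon_*=0$. If $\varepsilon_*>0$, there are costs $c,d$ with values in $[0,1]$ such that $F=[0,(1-\beta)\varepsilon_*]$ and no level is robust. For these costs, optimal policies for any two different levels use disjoint sets of actions at some state that both visit.

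In particular, such policies are at distance at least 2, so robustness in the sense of [1] also fails everywhere. The first part of the proof is the max-flow min-cut argument for trees, as used by Lyons [14].

*Proof:* By Corollary 8 we may assume $\varepsilon_*>0$. For a state $x$ at depth $t$, let $w(x)$ be $\beta^t$ times the product of the transition probabilities along its history.

Given a finite set $S$, consider the paths that start at $x$, and sum $w(y)$ over those $y$ that are the first state outside $S$ on such a path. Let $\kappa(x)$ be the infimum of this sum over $S$. Then

$$\kappa(o)=\varepsilon_*,\qquad \kappa(x)\le w(x),\qquad\kappa(x)\le\sum_{y\text{ child of }x}\kappa(y)<\infty .$$

To obtain the third relation, combine $x$ with nearly optimal sets for finitely many children. The remaining children contribute arbitrarily little, because the weights of all children sum to $m\beta w(x)$.

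Put $\theta(o)=\varepsilon_*$, and recursively divide $\theta(x)$ among the children of $x$ in proportion to $\kappa$. If $\theta(x)=0$, each child receives zero. Then $\theta\le\kappa\le w$. Let $\theta(x,u)$ be the total amount given to the children reached by action $u$. For such a child define

$$\tilde P_{xy}(u)=\theta(y)/\theta(x,u),$$

and use $\tilde P_{xy}(u)=P_{xy}(u)$ if $\theta(x,u)=0$. Let $a(x)$ be the product of the $\tilde P$ along the history of $x$.

Next we attach closed intervals to the states, starting with $I_o=[0,1]$. Divide $I_x$ into consecutive intervals $I_{xu}$ with lengths proportional to $\theta(x,u)$. If $\theta(x)=0$, take $I_{xu}=I_x$. Each child reached by $u$ inherits $I_{xu}$. By induction, $\varepsilon_*a(x)|I_x|=\theta(x)\le w(x)$. Writing $\tilde E$ for expectation under $\tilde P$, we obtain for every policy

$$\tilde E^\pi|I_{X_t}|\le\beta^t/\varepsilon_*. \tag{11}$$

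Let $l_x$ and $l_{xu}$ be the left endpoints of the intervals, and define

$$d(x,u)=\frac{\varepsilon_*a(x)}{w(x)}(l_{xu}-l_x),\qquad c(x,u)=\frac{l_{xu}+l_x}2\,d(x,u).$$

Both take values in $[0,1]$. Let $L$ be the increasing limit of $l_{X_t}$, so that $L\in I_{X_t}$ for all $t$. Put $b=(1-\beta)\varepsilon_*$. The sums defining the costs telescope, and give

$$D(\pi)=b\,\tilde E^\pi L,\qquad C(\pi)=\tfrac b2\,\tilde E^\pi L^2 .$$

For $s\in[0,1]$, a policy that always chooses an interval containing $s$ has $L=s$ almost surely, by (11). By Jensen's inequality, $F=[0,b]$ and $J(V)=V^2/(2b)$. Moreover, every optimal policy for $V$ has $L=V/b$ almost surely. Since $J$ is affine on every cell, there are no cells.

Finally, let $\pi,\pi'$ be optimal for $V\ne V'$. Every state that both reach under $\tilde P$ is also visited by both under $P$, and its interval contains $V/b$ and $V'/b$. Suppose the two policies share an action at every such state. A policy that follows shared actions then has $|I_{X_t}|\ge|V-V'|/b$ for all $t$, contradicting (11). ■

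Consider the deterministic tree in which each state has $m$ children. Uniformly random actions leave any finite set with probability one, so the numbers $m^{-\mathrm{depth}(y)}$ sum to one over the exits $y$. If $\beta m\ge1$, this gives $\varepsilon_*=1$. The threshold in Corollary 8(i) is therefore sharp.

### B. Generic costs

The costs in Theorem 10 are finely tuned. We now show that arbitrarily small noise removes the failure, in every model.

*Theorem 11:* Let $c=c_0+\xi$, where $c_0$ is fixed and bounded, and the $\xi(x,u)$ are bounded and i.i.d. with a density $g$. Choose units so that $0\le c\le1$. The function $d$ is fixed.

(a) With probability one, (E) holds, and hence almost every feasible level is robust.

(b) With probability one, at almost every feasible level the optimal occupation measure is unique and has exactly $K$ randomizations.

(c) Suppose the initial state is fixed and each pair $(x,u)$ has at most $b$ successors. For every $\eta>0$ there is a $\delta>0$, depending only on $\eta,K,m,\beta,b$ and $g$, such that $\operatorname{vol}\{V\in F:\operatorname{rad}(V)<\delta\}\le\eta$ with probability at least $1-\eta$.

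The proof translates the noise, a familiar device in smoothed analysis (see, e.g., [15]). We use it to show that the policies optimal for nearby multipliers generate few trajectories.

*Proof:* (a) Choose $0<\theta<1$ so small that $\gamma=e^{\theta m}(em/\theta)^\theta$ satisfies $\beta\gamma<1$. For $s>0$, call a state $x$ *bad* if

$$g(\xi(x,u)+s)<e^{-\theta}g(\xi(x,u))\quad\text{for some }u .$$

States are bad independently, each with the same probability

$$\zeta\le \frac m{1-e^{-\theta}}\int|g(a+s)-g(a)|\,da .$$

Translation is continuous in $L^1$, so we can fix $s$ with $2m\zeta^\theta\le1$. Let $\Lambda$ be the closed ball of radius $(1-\beta)s/3$, in the sum norm, around some $\lambda_0$.

For a history $\omega=(x_0,u_0,\dots,u_{t-1},x_t)$ put

$$p(\omega)=\sigma(x_0)\prod_{j<t}P_{x_jx_{j+1}}(u_j),\qquad Y(\omega)=\{x_0,\dots,x_{t-1}\}.$$

We consider only histories that use a single action $\omega(x)$ at each $x\in Y(\omega)$. Their weights $p(\omega)$ sum to at most $m^t$. Let $A_\omega$ be the event that, for some $\lambda\in\Lambda$, we have $\omega(x)\in G_\lambda(x)$ for all $x\in Y(\omega)$. Define

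$$W_t(y)=\sum_{\omega:\,x_t=y}p(\omega)\mathbf 1[A_\omega].$$

Every deterministic $\varphi\in\Pi(G_\lambda)$ with $\lambda\in\Lambda$ satisfies $P^\varphi(X_t=y)\le W_t(y)$. Let $\mathbb P$ and $\mathbb E$ refer to the noise. We claim that

$$\mathbb E\sum_yW_t(y)\le1+\gamma^t. \tag{12}$$

The probability that $Y(\omega)$ contains more than $\theta t$ bad states is at most $2^t\zeta^{\theta t}\le m^{-t}$. These cases contribute at most 1 to (12).

Now fix $B\subset Y(\omega)$ with $|B|\le\theta t$. Suppose that $B$ is the set of bad states in $Y(\omega)$, and that $A_\omega$ holds with multiplier $\lambda$. Add $s$ to $\xi(x,u)$ for all $x\in Y(\omega)\setminus B$ and $u\ne\omega(x)$. Every state retains a maximizing action in (2), so $v(\lambda)$ is unchanged. At each $x\in Y(\omega)\setminus B$, the action $\omega(x)$ now beats all others by at least $(1-\beta)s$.

Moving from $\lambda$ to $\lambda_0$ changes each $q_{xu}$ by at most $\|\lambda-\lambda_0\|_1\le(1-\beta)s/3$. The translated noise therefore lies in the event

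$$A'_{\omega,B}=\bigl\{G_{\lambda_0}(x)=\{\omega(x)\}\text{ for all }x\in Y(\omega)\setminus B\bigr\}.$$

We have translated a fixed set of at most $mt$ coordinates, all at states that are not bad. A change of variables gives

$$\mathbb P\bigl(A_\omega,\ B\text{ is the set of bad states in }Y(\omega)\bigr)\le e^{\theta mt}\,\mathbb P(A'_{\omega,B}).$$

To sum over $(\omega,B)$, give each such pair a code: the times of the first visits to the states of $B$, together with the actions taken at those times. The number of codes is at most

$$\sum_{j\le\theta t}\binom tjm^j\le(em/\theta)^{\theta t}.$$

Fix the noise and a code. The histories with this code for which $A'_{\omega,B}$ holds all follow a single deterministic history-dependent policy. That policy uses the coded action at a state first visited at a coded time, and a fixed action in $G_{\lambda_0}$ at any other state. The weights of these histories therefore sum to at most one. This proves (12).

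Cover $\{\|\lambda\|_1\le R\}$ by $n_R<\infty$ balls $\Lambda$, and write $W_t^\Lambda$ for the corresponding functions. The suprema in $\varepsilon_R(S)$ may be taken over deterministic policies. Hence

$$\varepsilon_R(S)\le\sum_{y\notin S}\ \sum_\Lambda\sum_t\beta^tW^\Lambda_t(y). \tag{13}$$

By (12), the same sum over all $y$ is almost surely finite. Letting $S\uparrow X$, for each integer $R$, proves (E).

(b) We first show that, almost surely, $r(G_\lambda)\le K$ for all $\lambda$. If $r(G_\lambda)>K$, we can delete $K+1$ pairs $(x_j,u_j)$ of $G_\lambda$ and leave a maximizing action at every state. Let $v^\circ$ be the value function of the model without these pairs. Then $v^\circ(\lambda)=v(\lambda)$, and so for $1\le j\le K+1$,

$$(1-\beta)c(x_j,u_j)=(1-\beta)\lambda\cdot d(x_j,u_j)+\beta\sum_yP_{x_jy}(u_j)v^\circ_y(\lambda)-v^\circ_{x_j}(\lambda).$$

Condition on the noise at all other pairs. The right sides then form a fixed Lipschitz map from $\mathbb R^K$ to $\mathbb R^{K+1}$, whose image has measure zero. The left sides have a joint density, so these equations almost surely have no solution. There are only countably many choices of pairs, and the claim follows.

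By (a) and Theorem 6, almost every feasible $V$ is interior to a cell $Z(G)$ with $G\subset G_\lambda$ for some $\lambda$. Since $r(G)=K$, we have $G=G_\lambda$. By Lemmas 5 and 4(b), the only optimal occupation measure is $\rho_V$, and it is positive at all the randomizing pairs of $G$.

(c) Let $S$ be the set of states reachable in fewer than $L$ steps. Then $|S|\le(mb)^L$, and only the terms with $t\ge L$ contribute to (13). The expectation of the right side of (13) is thus at most $n_R\sum_{t\ge L}\beta^t(1+\gamma^t)$. Choose $R$, then $L$, and then $\delta$, and apply Markov's inequality together with (4). ■

### C. Inequality constraints

Let $\mathrm{COPi}(V)$ be the problem with the constraints $D(\pi)\le V$. Some constraints may now be slack, so fewer than $K$ randomizations may be needed. For this problem and those of the next subsection, call $V$ *robust* if there is a pattern $G$ with $r(G)\le K$ and the following property. For all $V'$ near $V$ there is an optimal policy in $\Pi(G)$, whose probabilities are fixed ratios of affine functions of $V'$.

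*Corollary 12:* Under (E), almost every level that is feasible for COPi is robust.

*Proof:* Fix an integer $B\ge1$ and add absorbing states $s_1,\dots,s_K$. At $s_k$ all costs vanish, except that one action has $d_k=B$. Give weight $1/(K+1)$ to $\sigma$ and to each new state.

For $V\in(0,B)^K$, the problem $\mathrm{COPi}(V)$ is equivalent to the equality problem at level $V/(K+1)$ in the new model, with $s_k$ supplying the slack in constraint $k$. Normalizing $d$ only rescales the multipliers, and we may include the $s_k$ in $S$. So the new model satisfies (E). Apply Corollary 8 and Lemma 4(b), restrict the policies to $X$, and let $B\to\infty$. ■

### D. Unbounded costs and the average cost

Consider expected total costs for a substochastic kernel $Q_{xy}(u)$ and an initial state $x_0$. Let $Q_t^\pi(y)$ be the probability of being at $y$ at time $t$. Suppose that the costs are $O(w(x))$ for some function $w\ge1$, and that for some $0<\gamma<1$,

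$$\sum_yQ_{xy}(u)w(y)\le\gamma w(x)\ \text{ for all }x,u,\qquad\sum_t\sum_yw(y)\sup_\pi Q^\pi_t(y)<\infty. \tag{14}$$

We apply the transformation of Hoffman and Veinott [16]. Use the transition probabilities $Q_{xy}(u)w(y)/(\gamma w(x))$, and send the missing mass to a cost-free absorbing state. Divide the costs by $w(x)$ and discount by $\gamma$. This multiplies every total cost by $(1-\gamma)/w(x_0)$. The new costs are bounded, and (10) and (14) give $\varepsilon_*=0$. Thus almost every feasible level is robust under (14).

For example, take a discounted model on $\mathbb Z^n$ with a fixed initial state, bounded jumps and costs of polynomial growth. Then (14) holds with $Q=\beta P$ and $w(x)=(A+\|x\|)^k$, if $k$ and then $A$ are chosen large enough.

*Theorem 13:* Suppose there are a state $0$, a function $w\ge1$ and a constant $0<\gamma<1$ such that the costs are $O(w(x))$, and

$$\sum_y\frac1{w(y)}<\infty,\qquad\sum_{y\ne0}P_{xy}(u)w(y)^2\le\gamma^2w(x)^2\quad\text{for all }x,u .$$

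Consider COP with long-run average cost and constraints, starting at $0$, over stationary policies. Then almost every feasible level is robust.

*Proof:* Let $Q_{xy}(u)=P_{xy}(u)\mathbf 1[y\ne0]$. Add a cost-free initial state $*$ with $w(*)=w(0)/\gamma$. At $*$, one action leads to $0$ and the others stop the process. Add one more constraint, with unit cost at every state of $X$.

The first part of (14) follows from the Cauchy–Schwarz inequality. The second follows from $Q_{t+1}^\pi(y)\le\gamma^{2t}w(0)^2/w(y)^2$. So almost every feasible level of this total cost problem, which has $K+1$ constraints, is robust.

A policy in the new model consists of a probability $q$ of moving to $0$ and a policy $\pi$ on $X$. Let $T(\pi)\in[1,\infty)$ be the mean return time to $0$, and let $0<a<1$. By the renewal-reward theorem, $(q,\pi)$ attains the level $(aV,a)$ if and only if $\pi$ has average constraint values $V$ and $q=a/T(\pi)$. Its cost is then $a$ times the average cost of $\pi$.

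The map $(V,a)\mapsto(aV,a)$ is a diffeomorphism of $\mathbb R^K\times(0,1)$. By Fubini's theorem, for almost every feasible $V$ there is an $a$ such that $(aV,a)$ is robust. Since $0<q<1$, at least one of the $K+1$ randomizations is at $*$. Keeping $a$ fixed and restricting the optimal policies to $X$ gives the result. ■

## V. Conclusions

When the exits from a finite set of states carry little total weight, most constraint levels can be retuned exactly and optimally through $K$ probabilities inside that set. The radius over which this works is bounded below independently of the size of the rest of the model. In countable discounted models with bounded costs, almost every feasible level is robust if $\varepsilon_*=0$, and with probability one under noisy costs. For tree models with one constraint, $\varepsilon_*=0$ is necessary for this to hold for all bounded costs.

Two questions remain open here. We do not know whether $\varepsilon_*=0$ is necessary outside tree models, or whether the factor $3^{m|S|}$ in (4) can be made subexponential for a fixed discount factor.
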